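# A Short Proof of the Barrier Theorem for MMD Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Arbel, Korba, Salim and Gretton that Wasserstein gradient descent on the maximum mean discrepancy (MMD) converges at rate $1/n$ up to a barrier. Expanding two squares yields the rate, with a barrier no larger than theirs, for any kernel with Lipschitz gradient. One integration by parts then recovers their barrier. We need neither a formula for the Hessian of the MMD nor its $\Lambda$-displacement convexity. We also correct a constant in the original statement, and show that the corrected value is optimal. The guarantees of global convergence, with and without noise injection, follow from the same expansion.

## 1 Introduction

We consider the problem of moving a distribution $\nu_0$ towards a target $\mu$ by gradient descent on $\mathcal F=\frac12\mathrm{MMD}^2(\mu,\cdot)$ [10], in the geometry of the Wasserstein distance $W_2$. Since $\mathcal F$ is not convex along Wasserstein geodesics, the iterates $\nu_n$ may stall. Building on an idea of Bottou et al. [8], Arbel et al. [1, Theorem 6] bound the level at which this can happen. For a small step-size $\gamma$,
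$$\mathcal F(\nu_n)\le \frac{W_2^2(\nu_0,\mu)}{2\gamma n}-\bar K,$$
where $\bar K$ averages a curvature term along the geodesics from the iterates to $\mu$. We call this the *barrier theorem*.

The proof in [1] has several stages. Two lemmas compute the first and second derivatives of $\mathcal F$ along paths of measures, using dominated convergence and Bochner integration. The first gives a descent lemma. The second, combined with a Green function representation, gives $\Lambda$-displacement convexity, from which a first-order inequality is extracted by a limit. These results are assembled into a variational inequality, which is fed to a Lyapunov function.

We know of no other proof of the theorem. General $1/n$ rates in Wasserstein space [7, 11, 16] take smoothness and convexity as hypotheses, so they leave the estimates specific to the MMD to be supplied. Later work on the MMD quotes the semiconvexity from [1], as in [6], or studies modified flows [9, 14].

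Our contribution is a proof in which the analysis of the iterates involves no path of measures. We hold the witness function fixed during a step and expand the squared RKHS norm exactly. The only Taylor expansion left is that of a single function on $\mathbb R^d$ (Section 2). This gives the rate with a first-order barrier (Section 3.1). A geodesic enters only afterwards, because $\bar K$ is defined through one, and an integration by parts compares the two barriers. The complete argument consists of Appendix B and the elementary Lemma 6.

Several ingredients are classical. The telescoping of squared distances, which we share with [1, 11], is the usual one for gradient descent; see [5]. Expanding the squared MMD is routine in the analysis of kernel herding [4]. The control of the MMD by a transport cost appears in [3, 12, 15]. Our point is that these suffice to replace the differentiation lemmas and the convexity theory of [1].

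Two features of the original statement need attention. First, [1] averages over $n+1$ geodesics in the statement and over $n$ in the proof. We prove both versions. Second, its curvature term contains a constant $\lambda d$, where $\lambda$ bounds fourth derivatives of the kernel. We obtain the statement exactly as printed when $\lambda\ge1$. For $\lambda<1$ it can be false, and we prove it with $d\sqrt\lambda$. For smooth translation-invariant kernels, our theorem covers every constant for which the bound is true.

Sections 3.2 and 4 derive the two global convergence results of [1] from the same expansion.

## 2 Gradient descent on the MMD in $W_2$

### 2.1 Setting

Let $\mathcal X\subset\mathbb R^d$ be the closure of a convex open set. All distributions belong to $\mathcal P_2(\mathcal X)$, the probability measures on $\mathcal X$ with finite second moment. We write $|\cdot|$ for the Euclidean norm.

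**Witness function.** Let $k$ be a positive semi-definite kernel on $\mathcal X$, with RKHS $(\mathcal H,\langle\cdot,\cdot\rangle,\|\cdot\|)$. The assumptions (A)–(D) of [1] are listed in Appendix A. We always assume (A), which says that $\nabla k$ is $L$-Lipschitz. The target $\mu$ is fixed. The witness function $f_\nu=\int k(\cdot,x)\,\mathrm d(\nu-\mu)(x)$ and the loss satisfy
$$\langle f_\nu,g\rangle=\int g\,\mathrm d(\nu-\mu)\quad\text{for all } g\in\mathcal H,\qquad \mathcal F(\nu)=\tfrac12\|f_\nu\|^2. \tag{1}$$

**An exact expansion.** Let $X\sim\nu$ and $Z\sim\nu'$ be coupled in any way. Writing $f_{\nu'}=f_\nu+(f_{\nu'}-f_\nu)$ in (1) gives
$$\mathcal F(\nu')=\mathcal F(\nu)+\mathbb E[f_\nu(Z)-f_\nu(X)]+\tfrac12\|f_{\nu'}-f_\nu\|^2. \tag{2}$$
The middle term involves one fixed function on $\mathcal X$, and the last is at most a constant times the transport cost. This leads to the following estimate, proved in Appendix B.1.

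**Proposition 1.** *Under (A),*
$$-L\,\mathbb E|Z-X|^2\le\mathcal F(\nu')-\mathcal F(\nu)-\mathbb E[\nabla f_\nu(X)\cdot(Z-X)]\le\tfrac{3L}{2}\,\mathbb E|Z-X|^2 .$$

### 2.2 The Euler iterates

The MMD flow is the law $\nu_t$ of the solution, in $L^2$, of $\dot X_t=-\nabla f_{\nu_t}(X_t)$ with $X_0\sim\nu_0$. Its discretization with step-size $\gamma>0$ is
$$\nu_{n+1}=(I-\gamma\nabla f_{\nu_n})_\#\nu_n. \tag{3}$$
As in [1], it is understood that the dynamics stay in $\mathcal X$, which is automatic when $\mathcal X=\mathbb R^d$. Set $D(\nu)=\int|\nabla f_\nu|^2\,\mathrm d\nu$. Taking $Z=X-\gamma\nabla f_{\nu_n}(X)$ in Proposition 1 gives
$$\mathcal F(\nu_{n+1})\le\mathcal F(\nu_n)-\gamma\left(1-\tfrac32\gamma L\right)D(\nu_n). \tag{4}$$

## 3 Convergence of the iterates

### 3.1 The barrier theorem

For each $j$, choose an optimal coupling $(X,Y)$ of $\nu_j$ and $\mu$. Our barrier is the value at the target of the linearization of $\mathcal F$ at $\nu_j$:
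$$B_j=\mathcal F(\nu_j)+\mathbb E[\nabla f_{\nu_j}(X)\cdot(Y-X)]. \tag{5}$$

The barrier of [1] uses the geodesic $\rho^j_s=\mathrm{Law}(X_s)$, where $X_s=(1-s)X+sY$. Every constant-speed geodesic has this form [2, Theorem 7.2.2]. Its velocity field is given by $v^j_s(X_s)=Y-X$. This is well defined for $0<s<1$, because $(x,y)\mapsto(1-s)x+sy$ is injective on the monotone support of an optimal coupling. For a constant $c\ge0$, let
$$\Lambda(\rho,v)=\Big\|\int v(x)\cdot\nabla_1k(x,\cdot)\,\mathrm d\rho(x)\Big\|^2-\sqrt2\,c\,\mathcal F(\rho)^{1/2}\int|v|^2\,\mathrm d\rho,$$
$$K(\rho^j)=\int_0^1(1-s)\,\Lambda(\rho^j_s,v^j_s)\,\mathrm ds,$$
where $\nabla_1$ is the gradient in the first argument. The definition in [1] corresponds to $c=\lambda d$.

Finally, let $M\in[0,\infty]$ be the least constant such that every $g\in\mathcal H$ has an $M\|g\|$-Lipschitz gradient. Assumption (C), the bound $\lambda$ on fourth derivatives of $k$, gives $M\le d\sqrt\lambda$ (Lemma 6).

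**Theorem 2.** *Assume (A) and $\gamma\le1/(3L)$. For $n\ge1$ and $m\in\{n,n+1\}$,*
$$\mathcal F(\nu_n)\le\frac{W_2^2(\nu_0,\mu)}{2\gamma m}+\frac1m\sum_{j=0}^{m-1}B_j. \tag{6}$$
*If moreover $c\ge M$, then $B_j\le-K(\rho^j)$ for every $j$. Hence, with $\bar K=\frac1m\sum_{j=0}^{m-1}K(\rho^j)$,*
$$\mathcal F(\nu_n)\le\frac{W_2^2(\nu_0,\mu)}{2\gamma n}-\bar K. \tag{7}$$

Inequality (6) is proved in Appendix B.2, by adding (4) to the expansion of a squared distance. The comparison of the barriers is proved in Appendix B.3.

Under the hypotheses of [1, Theorem 6], any $c\ge d\sqrt\lambda$ is allowed. This includes the printed value $c=\lambda d$ when $\lambda\ge1$, which can always be arranged by enlarging the bound $\lambda$. Some restriction is necessary, as the next result shows.

**Proposition 3.** *Let $k(x,y)=\kappa(x-y)$ be a smooth positive semi-definite kernel on $\mathbb R^d$, and let $\gamma\le1/(3L)$. Then (7) holds for all $\mu$, $\nu_0$ and $n$ if and only if $c\ge M$.*

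The proof, in Appendix C.1, places one particle midway between two target points. For example, the Gaussian kernel $e^{-(x-y)^2/8}$ on $\mathbb R$ satisfies (A)–(C) with $\lambda=3/16$, while $M=\sqrt3/4$. The value $c=\lambda d$ is too small for this kernel, and $c=d\sqrt\lambda$ is optimal.

### 3.2 Reaching the global optimum

The barrier disappears if the weighted negative Sobolev distance to the target stays bounded. This distance is
$$\|\mu-\nu\|_{\dot H^{-1}(\nu)}=\sup\Big\{\Big|\int g\,\mathrm d(\mu-\nu)\Big|\ :\ g\in L^2(\nu),\ \int|\nabla g|^2\,\mathrm d\nu\le1\Big\}.$$

**Proposition 4** ([1, Proposition 7]). *Assume (A) and $\mathcal F(\nu_0)>0$.*

*(i) If $\|\mu-\nu_t\|^2_{\dot H^{-1}(\nu_t)}\le C$ for all $t$, then $\mathcal F(\nu_t)\le C/\big(C\mathcal F(\nu_0)^{-1}+4t\big)$.*

*(ii) If $\|\mu-\nu_n\|^2_{\dot H^{-1}(\nu_n)}\le C$ for all $n$ and $\gamma\le2/(3L)$, then $\mathcal F(\nu_n)\le C/\big(C\mathcal F(\nu_0)^{-1}+4\gamma(1-\frac32\gamma L)n\big)$.*

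Appendix C.2 follows the Łojasiewicz argument of [1]. The only change is that Proposition 1 supplies the decay of $\mathcal F$ in both continuous and discrete time.

## 4 Descent with injected noise

On $\mathcal X=\mathbb R^d$, Arbel et al. also study the update
$$X_{n+1}=X_n-\gamma\nabla f_{\nu_n}(X_n+\beta_nU_n),\qquad \nu_n=\mathrm{Law}(X_n),$$
where $U_n$ is a standard Gaussian vector independent of $X_n$. Write $\mathcal D_n=\mathbb E|\nabla f_{\nu_n}(X_n+\beta_nU_n)|^2$.

**Proposition 5.** *Assume (A) and $\gamma\le1/(3L)$. Let $\ell\ge\sqrt d\,M$ be finite, and suppose that $8\ell^2\beta_n^2\mathcal F(\nu_n)\le\mathcal D_n$ for all $n$. Then*
$$\mathcal F(\nu_{n+1})-\mathcal F(\nu_n)\le-\tfrac\gamma2(1-3\gamma L)\mathcal D_n,\qquad \mathcal F(\nu_n)\le\mathcal F(\nu_0)\,e^{-4\ell^2\gamma(1-3\gamma L)\sum_{i<n}\beta_i^2}.$$

Under (D) one may take $\ell=\sqrt d\,\lambda$. This gives [1, Proposition 8], with the sum indexed as in its proof, except that [1] has $\ell=\lambda$. The difference is the factor $\mathbb E|U_n|^2=d$, which is omitted there. Appendix D contains the proof, and an example where the one-step inequality fails with $\ell=\lambda$.

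## 5 Conclusion

The $1/n$ rate of MMD descent comes from the quadratic form of the loss and the Lipschitz continuity of $\nabla k$. Further regularity of the kernel serves only to bound the first-order barrier $B_j$ by the curvature barrier of [1]. The constant that governs this comparison is $M$, and for smooth translation-invariant kernels it cannot be lowered.

---

Appendix A lists the assumptions, and Appendix B proves the barrier theorem. Appendices C and D treat Propositions 3–5 and are not needed for that theorem. Appendix E collects the elementary kernel estimates.

## A Assumptions on the kernel

We keep the labels of [1].

- **(A)** $k$ is $C^1$, and $|\nabla k(x,x')-\nabla k(y,y')|\le L(|x-y|+|x'-y'|)$ on $\mathcal X\times\mathcal X$.
- **(B)** $k$ has derivatives of order two.
- **(C)** The derivatives $\partial_{x_i}\partial_{x_j}\partial_{x'_i}\partial_{x'_j}k(x,x')$ exist and are at most $\lambda$ in absolute value.
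- **(D)** $\sum_{i=1}^d\|\partial_ik(x,\cdot)-\partial_ik(y,\cdot)\|^2\le\lambda^2|x-y|^2$ on $\mathcal X\times\mathcal X$.

In [1], (C) bounds the norm of a matrix with these entries, which implies the version above. We make no separate use of (B).

## B Proof of the barrier theorem

### B.1 One step

*Proof of Proposition 1.* By Lemma 6(ii), $\nabla f_\nu$ is $2L$-Lipschitz on the convex set $\mathcal X$. Therefore
$$|f_\nu(Z)-f_\nu(X)-\nabla f_\nu(X)\cdot(Z-X)|\le L|Z-X|^2 .$$
By Lemma 6(i), $0\le\frac12\|f_{\nu'}-f_\nu\|^2\le\frac L2\,\mathbb E|Z-X|^2$. Insert both estimates in (2). ∎

### B.2 The rate

*Proof of (6).* Write $F_j=\mathcal F(\nu_j)$ and $w_j=W_2(\nu_j,\mu)$. Let $(X,Y)$ be the chosen optimal coupling of $\nu_j$ and $\mu$, and let $G=\nabla f_{\nu_j}(X)$. Since $\gamma\le1/(3L)$, inequality (4) gives
$$F_{j+1}\le F_j-\frac\gamma2\,\mathbb E|G|^2 .$$
Since $(X-\gamma G,Y)$ is a coupling of $\nu_{j+1}$ and $\mu$,
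$$\frac{w_{j+1}^2}{2\gamma}\le\frac{w_j^2}{2\gamma}+\mathbb E[G\cdot(Y-X)]+\frac\gamma2\,\mathbb E|G|^2 .$$
Adding the two lines gives $F_{j+1}+w_{j+1}^2/(2\gamma)\le w_j^2/(2\gamma)+B_j$. We sum over $j<n$ and use that $F_j$ is non-increasing:
$$nF_n+\frac{w_n^2}{2\gamma}\le\frac{w_0^2}{2\gamma}+\sum_{j<n}B_j. \tag{8}$$
This proves the case $m=n$. By Lemma 6(ii), $|\nabla f_{\nu_n}|\le Lw_n$, so (5) gives $F_n-B_n\le Lw_n^2\le w_n^2/(2\gamma)$. Substituting this in (8) proves the case $m=n+1$. ∎

### B.3 Comparing the barriers

*Proof that $B_j\le-K(\rho^j)$.* With the same coupling, put
$$V=Y-X,\qquad h_s=f_{\rho^j_s},\qquad a=c\,\mathbb E|V|^2 .$$
Every $g\in\mathcal H$ satisfies $|\nabla g|\le\sqrt L\|g\|$, by Lemma 6(i). The Riesz theorem thus defines $u_s\in\mathcal H$ through
$$\langle u_s,g\rangle=\mathbb E[\nabla g(X_s)\cdot V].$$
Taking $g=k(\cdot,z)$ shows that $u_s$ is the function in the first term of $\Lambda$. Hence
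$$\Lambda(\rho^j_s,v^j_s)=\|u_s\|^2-a\|h_s\| .$$

If $\|g\|\le1$, then $\nabla g$ is $c$-Lipschitz. Moreover, $\langle h_t-h_s,g\rangle=\mathbb E[g(X_t)-g(X_s)]$ by (1). Taking suprema over such $g$ gives
$$\|u_t-u_s\|\le a|t-s|,\qquad \|h_t-h_s-(t-s)u_s\|\le\tfrac a2(t-s)^2 .$$
So $u_s$ is the derivative of $h_s$, and $\mathcal F(\rho^j_s)=\frac12\|h_s\|^2$ has the Lipschitz derivative $p(s)=\langle h_s,u_s\rangle$. The identity
$$p(t)-p(s)=\langle h_t-h_s,u_t\rangle+\langle h_s,u_t-u_s\rangle$$
shows that $p'(s)\ge\|u_s\|^2-a\|h_s\|$ for almost every $s$. Integrating by parts,
$$K(\rho^j)\le\int_0^1(1-s)\,p'(s)\,\mathrm ds=-p(0)+\mathcal F(\mu)-\mathcal F(\nu_j)=-B_j,$$
because $\mathcal F(\mu)=0$ and $p(0)=\mathbb E[\nabla f_{\nu_j}(X)\cdot V]$. Together with (6) and $m\ge n$, this gives (7) and completes the proof of Theorem 2. ∎

## C Optimality of the constant and global convergence

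### C.1 A two-point target

*Proof of Proposition 3.* The second derivatives of a smooth positive semi-definite function are bounded, so (A) holds. Theorem 2 then gives sufficiency.

For necessity, recall that a smooth kernel has a smooth feature map $\Phi(x)=k(x,\cdot)\in\mathcal H$, and that inner products of derivatives of $\Phi$ are the corresponding mixed derivatives of $k$ [13, Lemma 4.34, iterated]. For a unit vector $e$, we get $\partial_e^2g(x)=\langle g,\partial_e^2\Phi(x)\rangle$ and $\|\partial_e^2\Phi(x)\|^2=\partial_e^4\kappa(0)$. Hence $M^2=\max_{|e|=1}\partial_e^4\kappa(0)$. Fix a maximizer $e$ and set $q=\partial_e^2\Phi(0)$, so that $\|q\|=M$.

Take $\nu_0=\delta_0$ and $\mu=\frac12(\delta_{re}+\delta_{-re})$. The witness function is even, so $\nu_n=\delta_0$ for all $n$. Each geodesic equals $\rho_s=\frac12(\delta_{sre}+\delta_{-sre})$. In the notation of Appendix B.3, as $r\to0$ and uniformly in $s$,
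$$h_s=-\tfrac12(1-s^2)r^2q+O(r^4),\qquad u_s=sr^2q+O(r^4),\qquad \mathbb E|V|^2=r^2 .$$
It follows that
$$\mathcal F(\delta_0)+K(\rho)=\Big(\frac{M^2}{8}+\frac{M^2}{12}-\frac{5cM}{24}\Big)r^4+O(r^6)=\frac5{24}M(M-c)\,r^4+O(r^6).$$
If $c<M$, this is positive for small $r$. But letting $n\to\infty$ in (7) would give $\mathcal F(\delta_0)+K(\rho)\le0$. ∎

### C.2 Bounded negative Sobolev distance

*Proof of Proposition 4.* The function $f_\nu$ is Lipschitz, so it lies in $L^2(\nu)$. Suppose $\|\mu-\nu\|^2_{\dot H^{-1}(\nu)}\le C$. Testing with multiples of $f_\nu$ gives $2\mathcal F(\nu)=\int f_\nu\,\mathrm d(\nu-\mu)\le\sqrt{CD(\nu)}$, that is, $D(\nu)\ge4\mathcal F(\nu)^2/C$.

In continuous time, apply Proposition 1 to $X_t$ and $X_{t+\epsilon}$, divide by $\epsilon$, and let $\epsilon\to0$. This yields $\frac{\mathrm d}{\mathrm dt}\mathcal F(\nu_t)=-D(\nu_t)$. Thus $\frac{\mathrm d}{\mathrm dt}\mathcal F(\nu_t)^{-1}\ge4/C$ as long as the loss is positive.

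In discrete time, as long as $F_{n+1}>0$, inequality (4) gives
$$\frac1{F_{n+1}}-\frac1{F_n}\ge\frac{F_n-F_{n+1}}{F_n^2}\ge\frac{4\gamma}{C}\Big(1-\frac32\gamma L\Big).$$
We conclude by integrating or summing. If the loss reaches zero, it stays there and the bounds are trivial. ∎

## D The noisy scheme

*Proof of Proposition 5.* We argue as in [1], starting from Proposition 1. Let $G=\nabla f_{\nu_n}(X_n)$ and $\tilde G=\nabla f_{\nu_n}(X_n+\beta_nU_n)$. Then
$$\mathbb E|G-\tilde G|^2\le dM^2\beta_n^2\|f_{\nu_n}\|^2\le2\ell^2\beta_n^2\mathcal F(\nu_n)\le\mathcal D_n/4 .$$
By Cauchy–Schwarz, $\mathbb E[G\cdot\tilde G]\ge\mathcal D_n/2$. Proposition 1 with $Z=X_n-\gamma\tilde G$ gives the first inequality. Using the condition on $\beta_n$ once more,
$$\mathcal F(\nu_{n+1})\le\big(1-4\ell^2\gamma(1-3\gamma L)\beta_n^2\big)\mathcal F(\nu_n).$$
The second inequality follows from $1-x\le e^{-x}$. ∎

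**Remark.** The one-step inequality can fail with $\ell=\lambda$. Take $d=5$, $g(x)=\sum_i(1-\cos x_i)$ and $k(x,y)=g(x)g(y)+\epsilon e^{-|x-y|^2}$. This kernel satisfies (A), and (D) with $\lambda^2=1+O(\epsilon)$. Let $\nu_0=\delta_0$, $\mu=\mathcal N(0,I)$ and $b=\int g\,\mathrm d\mu>0$. For $\epsilon=0$ and small $\beta_0>0$,
$$\mathcal D_0=5b^2\,\mathbb E\sin^2(\beta_0\xi)>4b^2\beta_0^2=8\lambda^2\beta_0^2\mathcal F(\nu_0),\qquad \xi\sim\mathcal N(0,1).$$
The strict inequality persists for small $\epsilon>0$, where $k$ is characteristic. The witness function is even, so $G=0$, and Proposition 1 gives $\mathcal F(\nu_1)-\mathcal F(\nu_0)\ge-L\gamma^2\mathcal D_0$. This exceeds $-\frac\gamma2(1-3\gamma L)\mathcal D_0$ whenever $\gamma<1/(5L)$.

## E Auxiliary estimates

**Lemma 6.** *Assume (A).*

*(i) Every $g\in\mathcal H$ is $\sqrt L\|g\|$-Lipschitz. The witness $f_\nu$ belongs to $\mathcal H$ and satisfies (1). For $X\sim\nu$ and $Z\sim\nu'$, we have $\|f_{\nu'}-f_\nu\|^2\le L\,\mathbb E|Z-X|^2$.*

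*(ii) The gradient $\nabla f_\nu$ is $2L$-Lipschitz, and $|\nabla f_\nu|\le LW_2(\nu,\mu)$.*

*(iii) Under (C), $M\le d\sqrt\lambda$. Under (D), $M\le\lambda$.*

*Proof.* (i) With $x_s=x+s(y-x)$,
$$\|k(y,\cdot)-k(x,\cdot)\|^2=\int_0^1[\nabla_1k(x_s,y)-\nabla_1k(x_s,x)]\cdot(y-x)\,\mathrm ds\le L|y-x|^2 .$$
The reproducing property gives the Lipschitz bound, and hence $|\mathbb E[g(Z)-g(X)]|\le\sqrt L\|g\|\,\mathbb E|Z-X|$. So the linear functional in (1) is bounded, and taking $g=k(\cdot,z)$ identifies its Riesz representative as $f_\nu$. The same estimate bounds $\|f_{\nu'}-f_\nu\|$.

(ii) Let $(X,Y)$ be an optimal coupling of $\nu$ and $\mu$. The first-order Taylor remainder of $k(\cdot,x)$ for an increment $h$ is at most $\frac L2|h|^2$, uniformly in $x$. Therefore
$$\nabla f_\nu(z)=\mathbb E[\nabla_1k(z,X)-\nabla_1k(z,Y)].$$
Both bounds now follow from (A).

(iii) Assume (C). Let $\Delta_i$ and $\Delta_i'$ be the forward differences of step $t$ in $x_i$ and $x_i'$. For $x$ in the interior of $\mathcal X$ and small $t$, four applications of the mean value theorem give
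$$\|\Delta_i\Delta_jk(x,\cdot)\|^2=\Delta_i\Delta_j\Delta_i'\Delta_j'k(x,x')\big|_{x'=x}\le\lambda t^4 .$$
Thus $|\Delta_i\Delta_jg(x)|\le\sqrt\lambda\|g\|t^2$ for every $g\in\mathcal H$. Letting $t\to0$, the distributional Hessian of $g$ has entries bounded by $\sqrt\lambda\|g\|$, so its operator norm is at most $d\sqrt\lambda\|g\|$. Since $\mathcal X$ is convex, $g$ has a Lipschitz gradient with this constant.

Now assume (D). The difference quotients of $x\mapsto k(x,\cdot)$ are bounded in $\mathcal H$ by (i). They converge pointwise, and therefore weakly. Hence $\partial_ig(x)=\langle g,\partial_ik(x,\cdot)\rangle$, and Cauchy–Schwarz gives $|\nabla g(x)-\nabla g(y)|\le\lambda\|g\|\,|x-y|$. ∎
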